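\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Limit theorems for quantile inequality curves and measures]
{Elementary proofs of the limit theorems for estimators of quantile
inequality curves and measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile Zenga and $D$ curves, and the indices obtained by integrating them,
describe inequality without any moment condition.
We give short proofs of the theorems of Jokiel-Rokita and Pi\k{a}tek on their
plug-in estimators.
Uniform strong consistency and the Gaussian limit of the curves follow from the
continuity and the differentiability of one function of two variables.
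Asymptotic normality of the indices follows from the ordinary central limit
theorem, once each index is written as an integral of a piecewise linear function
of the distribution function.
This last argument needs neither a quantile process nor a density.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Income distributions often have heavy tails, and then it is safer to compare
quantiles than means.
Curves and indices built on this principle were proposed by Prendergast and
Staudte \cite{PS2016}, \cite{PS2018} (see also \cite{BGZ}).
Jokiel-Rokita and Pi\k{a}tek \cite{JRP} studied plug-in estimators of two such
curves, $qZ$ and $qD$, and of their integrals.
Their results are strong consistency (Theorems 5.2, 5.3 and 5.5 in \cite{JRP}),
a Gaussian limit for the curves (Theorem 5.7) and, finally, asymptotic normality
of the indices (Theorem 5.9).
The proofs in \cite{JRP}, the only ones known to us, start from limit theorems for
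sample quantiles and for the quantile process.
They leave two steps unjustified: the passage from pointwise to uniform
convergence, and the passage from compact subintervals to the whole of $(0,1)$.

We prove all these results without quoting any theorem on sample quantiles, and
in such a way that neither step arises.
The main simplification concerns asymptotic normality.
It is obtained from Fubini's theorem, dominated convergence and the central limit
theorem for bounded random variables, independently of the limit theorem for the
curves and with no smoothness assumption.
Two hypotheses used tacitly in \cite{JRP} are stated explicitly here: the
estimated quantiles are non-negative, and the quantile density is continuous when
the Gaussian limit is taken in the supremum norm.
Remarks \ref{rem:neg} and \ref{rem:cont} show that the corresponding statements
are false without them.

Section \ref{sec:curves} contains the definitions and a double integral formula
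for the indices.
Section \ref{sec:est} introduces the estimators.
The limit theorems are proved in Section \ref{sec:prop}, where each is followed by
a comparison with earlier work.
Section \ref{sec:concl} collects final comments.

\section{Quantile inequality curves and inequality measures}\label{sec:curves}

Let $H$ be a cumulative distribution function (cdf) on $[0,\infty)$ with
$H(0)<1/2$, and let $Q_H(u)=\inf\{t:H(t)\geq u\}$.
We treat both curves at once, writing
\begin{equation}\label{e:def}
qC(p;Q_H)=1-\frac{Q_H(p/2)}{Q_H(v(p))},\quad p\in(0,1),
\qquad qCI(Q_H)=\int_0^1 qC(p;Q_H)\,dp,
\end{equation}
where
\[
v(p)=\frac{1+p}{2}\quad\text{if } C=Z,
\qquad v(p)=1-\frac p2\quad\text{if } C=D.
\]

The indices can be expressed without quantiles.
Let $\mu$ be the measure $y^{-2}\,dx\,dy$ on $(0,\infty)^2$.
The ratio in \eqref{e:def} is the $\mu$-measure of the rectangle
\[
\{(x,y): x<Q_H(p/2),\ y\geq Q_H(v(p))\}
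=\{(x,y): H(x)<p/2,\ H(y)\geq v(p)\}.
\]
Integrating over $p$ and using Fubini's theorem, we obtain
\begin{equation}\label{e:double}
qCI(Q_H)=1-\int\varphi\bigl(H(x),H(y)\bigr)\,d\mu(x,y),
\end{equation}
where $\varphi(s,t)$ is the length of $\{p\in(0,1): s<p/2,\ t\geq v(p)\}$.
Explicitly, for $s,t\in[0,1]$,
\begin{equation}\label{e:phi}
\varphi(s,t)=
\begin{cases}
(2t-2s-1)_+ & \text{if } C=Z,\\
\bigl(\min\{1-2s,\,2t-1\}\bigr)_+ & \text{if } C=D.
\end{cases}
\end{equation}
In both cases $\varphi$ vanishes unless $s<1/2<t$.
It is Lipschitz with constant $2$ for the norm $|(s,t)|=|s|+|t|$, and it is affine
on each of the regions cut out by the four lines
\begin{equation}\label{e:lines}
s=\tfrac12,\qquad t=\tfrac12,\qquad t-s=\tfrac12,\qquad s+t=1.
\end{equation}

\section{Plug-in estimators of the curves and the measures}\label{sec:est}

From now on, as in \cite{JRP}, the observations $X_1,\ldots,X_n$ are independent,
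with a common continuous cdf $F$ whose support is $(0,\infty)$.
Thus $F$ is an increasing homeomorphism of $[0,\infty]$ onto $[0,1]$.
Its inverse is $Q=Q_F$, extended by $Q(0)=0$ and $Q(1)=\infty$.
We abbreviate $qC(p)=qC(p;Q)$ and $qCI=qCI(Q)$.

Let $F_n$ be the empirical cdf, and let $\widetilde F_n$ be any estimator of $F$
which vanishes on $(-\infty,0)$ and satisfies
\begin{equation}\label{e:close}
\sup_t|\widetilde F_n(t)-F_n(t)|\leq 1/n\quad\text{a.s.}
\end{equation}
Substituting $\widetilde Q_n(u)=\inf\{t:\widetilde F_n(t)\geq u\}$ for $Q_H$ in
\eqref{e:def} gives the estimators $\widetilde{qC}_n(p)$ and $\widetilde{qCI}_n$.

\begin{remark}
The choice $\widetilde F_n=F_n$ gives the empirical estimators.
The other three estimators in \cite{JRP} interpolate the order statistics linearly
between the plotting positions $p_k=(k-1/2)/n$, $(k-1/3)/(n+1/3)$ or $k/(n+1)$, and
are constant beyond $p_1$ and $p_n$ (see \cite{HF}).
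Since $(k-1)/n\leq p_k\leq k/n$, each is the quantile function of a cdf satisfying
\eqref{e:close}.
Hence all the theorems below apply to all four estimators.
\end{remark}

We measure the error of $\widetilde Q_n$ on the probability scale, putting
$V_n(u)=F(\widetilde Q_n(u))$.
If $t<\widetilde Q_n(u)$, then $\widetilde F_n(t)<u$, so $F_n(t)<u+1/n$.
If $t>\widetilde Q_n(u)$, then $\widetilde F_n(s)\geq u$ for some $s<t$, so
$F_n(t)\geq u-1/n$.
Almost surely all jumps of $F_n$ equal $1/n$, and hence
$|F_n(\widetilde Q_n(u))-u|\leq 2/n$. In other words,
\begin{equation}\label{e:key}
\bigl|V_n(u)-u+(F_n-F)(\widetilde Q_n(u))\bigr|\leq 2/n,\qquad u\in(0,1).
\end{equation}
The same bound gives $0<\widetilde Q_n(1/2)<\infty$ for $n\geq5$, so the estimators
are then well defined.

Denote
\[
R(s,t)=\frac{Q(s)}{Q(t)},\qquad z(p)=\bigl(p/2,\,v(p)\bigr),\qquad
z_n(p)=\bigl(V_n(p/2),\,V_n(v(p))\bigr),
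\]
where $0\leq s<1$, $0<t\leq 1$ and $R(s,1)=0$.
Since $\widetilde Q_n=Q\circ V_n$, we have
\begin{equation}\label{e:error}
\widetilde{qC}_n(p)-qC(p)=R(z(p))-R(z_n(p)).
\end{equation}

\section{Asymptotic properties of the plug-in estimators}\label{sec:prop}

We consider in turn consistency, the limit of the curves and the limit of the
indices. None of the three proofs relies on the other two.
The first theorem contains Theorems 5.2, 5.3 and 5.5 of \cite{JRP}.

\begin{theorem}\label{th:cons}
For $C\in\{Z,D\}$, as $n\to\infty$,
\[
|\widetilde{qCI}_n-qCI|\leq\sup_{p\in(0,1)}|\widetilde{qC}_n(p)-qC(p)|
\xrightarrow{a.s.}0 .
\]
\end{theorem}

\begin{proof}
The inequality is clear.
By \eqref{e:key} and the Glivenko--Cantelli theorem, $z_n\to z$ uniformly on
$(0,1)$, almost surely.
As $z(p)\in[0,1/2]\times[1/2,1]$, for large $n$ all the points $z(p)$ and $z_n(p)$
lie in $[0,3/4]\times[1/4,1]$.
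On this compact rectangle $R$ is the product of the finite continuous functions
$Q(s)$ and $1/Q(t)$, so it is uniformly continuous.
Now apply \eqref{e:error}.
\end{proof}

In \cite{JRP} uniform convergence is inferred from pointwise convergence and the
uniform continuity of the limit.
That inference needs a further property such as monotonicity, which $qD$ has but
$qZ$ lacks.
In a parametric model, the same authors later used uniform continuity in the pair
consisting of $p$ and the parameter (see Lemma 3.6 in \cite{JRP2026}).

\begin{remark}\label{rem:neg}
Condition \eqref{e:close} alone would not suffice.
Let $\widetilde F_n$ be obtained from $F_n$ by moving the smallest observation to
$-n^2$. Then \eqref{e:close} holds, but $\widetilde{qZ}_n(p)\sim n^2/Q(1/2)$
uniformly for $p\leq 2/n$, so both errors in Theorem \ref{th:cons} diverge.
For convergence at a fixed $p$ our extra condition is no restriction, because
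setting $\widetilde F_n=0$ on $(-\infty,0)$ preserves \eqref{e:close} and does not
change $\widetilde Q_n(u)$ for $u>1/n$.
\end{remark}

Convergence in probability to a Gaussian limit, as asserted in \cite{JRP}, requires
the samples and the limit to be defined on a common space.
We use Donsker's theorem in its almost sure form (see Theorem 3.1.1 in \cite{SW}).
It states that there is a probability space carrying, for each $n$, a sample of size
$n$ from $F$, and a Brownian bridge $B$ with continuous paths, such that
\begin{equation}\label{e:Donsker}
\sup_t\bigl|\sqrt n\,(F_n-F)(t)-B(F(t))\bigr|\xrightarrow{a.s.}0 .
\end{equation}
Limits obtained on this space are limits in distribution on any other.
Denote
\[
\xi_n(p)=\sqrt n\,\bigl[\widetilde{qC}_n(p)-qC(p)\bigr],\qquad
G(p)=\alpha(p)B(p/2)-\beta(p)B(v(p)),
\]
where, whenever the derivatives exist,
\[
\alpha(p)=\frac{Q'(p/2)}{Q(v(p))},\qquad
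\beta(p)=\frac{Q(p/2)\,Q'(v(p))}{Q(v(p))^2}.
\]
For $C=Z$ and $C=D$, the process $G$ is $G^Z$ and $G^D$, respectively, of
Theorem 5.7 in \cite{JRP}.

\begin{theorem}\label{th:process}
Let $Q$ be differentiable on $(0,1)$, with $Q'$ bounded on compact subintervals,
and let $0<a<b<1$. Under \eqref{e:Donsker}, almost surely,
\begin{enumerate}
\item[(i)] $\xi_n(p)\to G(p)$ for every $p\in(0,1)$, and $\xi_n\to G$ in $L^r[a,b]$
for $1\leq r<\infty$;
\item[(ii)] $\xi_n\to G$ uniformly on $[a,b]$, provided that $Q'$ is continuous at
$p/2$ and at $v(p)$ for all $p\in[a,b]$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{e:key} and \eqref{e:Donsker}, $\sqrt n\,(u-V_n(u))=B(V_n(u))+o(1)$
uniformly in $u$.
Since $B$ is bounded, $V_n(u)\to u$ uniformly.
Since $B$ is uniformly continuous, it follows that
\[
\sqrt n\,\bigl(z(p)-z_n(p)\bigr)\to\bigl(B(p/2),B(v(p))\bigr)
\quad\text{uniformly in }p.
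\]
The function $R$ is differentiable on $(0,1)^2$, with
$\nabla R(z(p))=(\alpha(p),-\beta(p))$, so \eqref{e:error} gives $\xi_n(p)\to G(p)$.
For large $n$ and all $p\in[a,b]$, the points $z(p)$ and $z_n(p)$ lie in a fixed
compact square inside $(0,1)^2$. By the mean value theorem,
\[
\xi_n(p)=\nabla R(\zeta_n(p))\cdot\sqrt n\,\bigl(z(p)-z_n(p)\bigr)
\]
for some $\zeta_n(p)$ on the segment joining them.
As $\nabla R$ is bounded on the square, bounded convergence completes (i).
In case (ii), $\nabla R$ is continuous at each point of the compact set $z([a,b])$.
Hence $\nabla R(\zeta_n(p))\to\nabla R(z(p))$ uniformly on $[a,b]$, which proves (ii).
\end{proof}

Inverting the empirical cdf as in \eqref{e:key} is a classical device (see
\cite{Vervaat} and Chapter 3 of \cite{SW}).
Here it replaces the limit theorem for the quantile process quoted in \cite{JRP}.
That theorem assumes a continuous $Q'$, although only boundedness appears in the
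statement of Theorem 5.7 in \cite{JRP}.

\begin{remark}\label{rem:cont}
Continuity cannot be omitted from (ii). Take
\[
Q(u)=\frac{4u}{1-u}+u\Bigl(u-\frac14\Bigr)^2\sin\frac{1}{u-1/4},
\]
with the second term equal to $0$ at $u=1/4$.
Then $Q'$ exists on $(0,1)$, is locally bounded, is at least
$4-\frac9{16}-\frac32-1>0$, and is discontinuous exactly at $1/4$.
As $B(1/4)\neq0$ a.s., the process $G$ is a.s.\ discontinuous at $p=1/2$.
For odd $n$, however, the empirical quantile function is constant near $1/4$ and
near $3/4$, so the corresponding $\xi_n$ is continuous at $p=1/2$.
The functions continuous at $1/2$ form a closed set in the supremum norm.
Thus, if $a<1/2<b$, then $\xi_n$ does not converge to $G$ in that norm, even in
distribution.
\end{remark}

We turn to the indices. Let $m=Q(1/2)$.
As $p$ runs over $(0,1)$, the point $Q(p/2)$ runs once over $(0,m)$ and $Q(v(p))$
runs once over $(m,\infty)$.
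We may therefore define functions $w$ and $\psi$ by
\begin{equation}\label{e:w}
w(Q(p/2))=\frac{2}{Q(v(p))},\qquad
w(Q(v(p)))=-\frac{2Q(p/2)}{Q(v(p))^2},\qquad
\psi(x)=\int_x^\infty w(t)\,dt .
\end{equation}
We have $0<w(t)\leq 2/m$ for $t<m$, and $0<-w(t)\leq 2m/t^2$ for $t>m$.
Hence $\int|w|\leq4$, and $\psi$ is bounded.
The next theorem contains Theorem 5.9 of \cite{JRP}.

\begin{theorem}\label{th:normal}
Let $\widetilde F_n$ be a cdf, for example $\widetilde F_n=F_n$, and let
$\sigma^2=\operatorname{Var}\psi(X_1)$.
\begin{enumerate}
\item[(i)] With no further assumption on $F$,
\[
\sqrt n\,\bigl(\widetilde{qCI}_n-qCI\bigr)
=\frac1{\sqrt n}\sum_{i=1}^n\bigl[\psi(X_i)-\mathbb E\psi(X_1)\bigr]+o_P(1)
\xrightarrow{d}\mathcal N(0,\sigma^2).
\]
\item[(ii)] Suppose that $Q$ is locally absolutely continuous on $(0,1)$, as it is
in Theorem \ref{th:process}. Then, under \eqref{e:Donsker},
\[
\sqrt n\,\bigl(\widetilde{qCI}_n-qCI\bigr)\xrightarrow{P}\int_0^1G(p)\,dp,
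\qquad\text{and}\qquad
\sigma^2=\int_0^1\!\!\int_0^1\mathbb E[G(p)G(q)]\,dp\,dq .
\]
Thus $\sigma^2$ is the variance denoted by $\sigma_Z^2$ or $\sigma_D^2$ in \cite{JRP}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We linearise the integrand in \eqref{e:double}. For $x,y>0$ write
\begin{gather*}
\theta=\bigl(F(x),F(y)\bigr),\qquad
h_n=\bigl(\widetilde F_n(x),\widetilde F_n(y)\bigr)-\theta,\\
r_n=\varphi(\theta+h_n)-\varphi(\theta)-\nabla\varphi(\theta)\cdot h_n ,
\end{gather*}
and let $\delta$ be the distance from $\theta$ to the lines \eqref{e:lines}.
Since $F$ is strictly increasing, for each $x\neq m$ at most three values of $y$
give $\delta=0$. Hence $\delta>0$, and $r_n$ is defined, $\mu$-almost everywhere.

By the law of large numbers,
$\widetilde F_n(Q(1/4))<1/2<\widetilde F_n(Q(3/4))$ with probability tending to one.
On this event $\varphi(\theta+h_n)$, $\varphi(\theta)$ and $\nabla\varphi(\theta)$
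vanish outside the rectangle $K=(0,Q(3/4))\times(Q(1/4),\infty)$, whose measure
$\mu(K)=Q(3/4)/Q(1/4)$ is finite. Then \eqref{e:double} gives
\begin{equation}\label{e:split}
\widetilde{qCI}_n-qCI=-\int\nabla\varphi(\theta)\cdot h_n\,d\mu-\int_K r_n\,d\mu .
\end{equation}

Consider the last term. The Lipschitz bound gives $|r_n|\leq4|h_n|$.
If $|h_n|<\delta$, then $r_n=0$, because $\varphi$ is affine within distance $\delta$
of $\theta$. Therefore $|r_n|\leq4\min\{|h_n|,|h_n|^2/\delta\}$.
By the formula for the binomial variance and \eqref{e:close}, each coordinate of
$h_n$ has $L^2$ norm at most $1/(2\sqrt n)+1/n$, so $\mathbb E|h_n|^2\leq9/n$.
By dominated convergence,
\begin{equation}\label{e:rem}
\sqrt n\;\mathbb E\int_K|r_n|\,d\mu
\leq\int_K\min\Bigl\{12,\frac{36}{\delta\sqrt n}\Bigr\}\,d\mu\longrightarrow0 .
\end{equation}

It remains to evaluate the linear term.
Off the lines \eqref{e:lines}, formula \eqref{e:phi} gives
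\[
\partial_s\varphi(p/2,t)=-2\cdot\mathbf 1\{t>v(p)\},\qquad
\partial_t\varphi(s,v(p))=2\cdot\mathbf 1\{s<p/2\},\qquad p\in(0,1),
\]
and $\nabla\varphi(s,t)=0$ unless $s<1/2<t$. Comparing with \eqref{e:w}, we see that
\[
-\int_0^\infty\partial_s\varphi(\theta)\,\frac{dy}{y^2}=w(x)\mathbf 1\{x<m\},
\qquad
-\frac1{y^2}\int_0^\infty\partial_t\varphi(\theta)\,dx=w(y)\mathbf 1\{y>m\}.
\]
So the first term on the right of \eqref{e:split} equals
$\int_0^\infty(\widetilde F_n-F)\,w\,dt$.
Replacing $\widetilde F_n$ by $F_n$ changes it by at most $4/n$.
Together with \eqref{e:rem}, this yields
\begin{equation}\label{e:linear}
\sqrt n\,\bigl(\widetilde{qCI}_n-qCI\bigr)
=\int_0^\infty\sqrt n\,(F_n-F)(t)\,w(t)\,dt+o_P(1).
\end{equation}
Since $\int F_nw\,dt=n^{-1}\sum_i\psi(X_i)$ and $\int Fw\,dt=\mathbb E\psi(X_1)$,
part (i) follows from the central limit theorem.

(ii) By \eqref{e:Donsker} and the integrability of $w$, the right side of
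\eqref{e:linear} converges in probability to $\int_0^\infty B(F(t))w(t)\,dt$.
Substitute $t=Q(p/2)$ on $(0,m)$ and $t=Q(v(p))$ on $(m,\infty)$.
The measure $w(t)\,dt$ becomes $\alpha(p)\,dp$ and $-\beta(p)\,dp$, respectively,
so the limit is $\int_0^1G(p)\,dp$.
By (i), its distribution is $\mathcal N(0,\sigma^2)$.
The formula for $\sigma^2$ follows from Fubini's theorem, which applies because
$\int_0^1(\alpha+\beta)\,dp=\int|w|\,dt\leq4$.
\end{proof}

In \cite{JRP} asymptotic normality is deduced by integrating the limit of $\xi_n$
over $(0,1)$, although that limit is established only on compact subintervals.
To complete that route one must also control $\xi_n$ near $0$ and $1$, for example
with an $L^1$ theory of quantile processes such as that of Beare and Kaji
\cite{BK2025}. Formula \eqref{e:double} removes the need for this, because both
tails are absorbed into the finite measure $\mu(K)$.

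The ideas behind our proof have earlier sources.
Formula \eqref{e:double} is a form of Hoeffding's identity for the expectation of a
product \cite{Hoeffding}, applied to $Q(U/2)$ and $1/Q(v(U))$ with $U$ uniform.
Linearising in the cdf instead of the quantile function is the method used by Boos
\cite{Boos} for $L$-statistics.
The closest argument known to us is Lemma 2.4 of Beare and Kaji \cite{BK2026}.
There an integrated quantile function is written as a single integral of a piecewise
linear function of the cdf, and the remainder vanishes away from the kink.
The proof above is a two-variable counterpart, suited to ratios of quantiles.

\section{Concluding remarks}\label{sec:concl}

The asymptotic theory of these estimators reduces to two identities:
\eqref{e:error} for the curves and \eqref{e:double} for the indices.
The proofs also give more than was stated in \cite{JRP}.
The Gaussian limits hold for the interpolated estimators as well as for the
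empirical ones, and the estimated indices are asymptotically normal even when $F$ is
singular.
Moreover, $0<\sigma^2\leq1$ for every $F$ considered.
Indeed, $\psi$ strictly decreases on $(0,m)$, by at most $2$, and then increases by
at most $2$, so $\psi(X_1)$ is non-degenerate and lies in an interval of length $2$.
A natural next question is the rate of the normal approximation, for which the
explicit bound \eqref{e:rem} could serve as a starting point.

\end{document}
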